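# Voting Bandits with Tolerated Defeats: Nearly Matching Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search, from noisy duels among $K$ arms, for an arm that is beaten by at most $\varepsilon$ others. This is the approximate Condorcet problem of Urvoy et al. (2013). For matrices without exact ties, $K\ge 8(\varepsilon+1)$ and error probability $\delta\le 1/60$, we determine its minimax sample complexity up to logarithmic factors. The result covers every vector of guaranteed margins (at most $1/4$) for the best arm, and allows that arm $\ell\le\varepsilon$ defeats of its own. If it is only known to beat all but $\varepsilon$ opponents by a margin $\gamma$, the complexity is
$$\frac{K}{\gamma^2}\,\min\Big\{\varepsilon+1,\ \frac{\ell+\sqrt{\varepsilon+1}}{\delta}\Big\}.$$
Over a whole range of confidence levels, the cost thus grows like $1/\delta$ rather than $\log(1/\delta)$. The lower bound also shows that no algorithm attains, for all $\varepsilon$, the bound stated in Theorem 3 of Urvoy et al.

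## 1. Introduction

In dueling bandits (Yue et al., 2012), a learner compares arms two at a time and observes a noisy preference. When the preferences come from a heterogeneous population, they may contain cycles, and some pairs may be too close to separate with any reasonable budget.

Urvoy et al. (2013) proposed to cope with close pairs by accepting any arm with at most $\varepsilon$ defeats. Suppose that a Condorcet winner exists, with margins $\Delta_1\le\dots\le\Delta_{K-1}$ over its opponents. Their Theorem 3 states that the SAVAGE algorithm finds an acceptable arm with probability $1-\delta$ after
$$\sum_{j=\varepsilon+1}^{K-1}\mathcal O\Big(\frac{j}{\Delta_j^2}\log\frac{K}{\delta\Delta_j}\Big)\tag{1}$$
duels. This bound ignores the $\varepsilon$ closest opponents, but it is quadratic in $K$. We determine, up to logarithms, the best bound of this kind.

### 1.1. A shortlist too close to call

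An informal example explains the shape of the answer. Take $n\le\varepsilon/2$ finalists whose mutual duels all look like fair coins. One of them is the Condorcet winner, and it has $\varepsilon$ unresolvable opponents in total. Each of the others has $\varepsilon+h$.

If $h\approx\sqrt\varepsilon$, a small random sample of opponents cannot reveal the difference. Examining one finalist then costs about $K$ resolved pairs, and finding the winner costs about $nK$.

The learner can also draw a finalist by lot. Every unresolved duel has a winner, so only $\mathcal O(h)$ finalists can really have more than $\varepsilon$ defeats. The draw is safe once $n$ exceeds about $h/\delta$. The worst shortlist therefore has about $\min\{\varepsilon,\sqrt\varepsilon/\delta\}$ members.

### 1.2. Condorcet and Copeland bandits

The exact problem, $\varepsilon=0$, is well understood. Following Karnin (2016) and Haddenhorst et al. (2021), Maiti et al. (2024) found the Condorcet winner with $\sum_j\Delta_j^{-2}$ duels, up to logarithms. Saad et al. (2026) refined this by using the rest of the matrix. Exact identification, however, has no finite worst-case cost when $\Delta_1$ may be arbitrarily small.

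Without a Condorcet winner, Zoghi et al. (2015) estimate Copeland scores from random opponents and use the fact that few arms can have few defeats. We use both ideas. Their guarantees, like those of Bengs et al. (2024), involve margins that we leave unconstrained. For noiseless comparisons, Beretta et al. (2023) proved that finding a Copeland winner with $\ell\ge1$ defeats takes $\Theta(\ell K)$ queries. We know of no earlier improvement of (1) for $\varepsilon>0$ under its own hypotheses, and of no lower bound for it.

The problem has several correct answers. Degenne & Koolen (2019) treat such problems as $\delta\to0$, a limit in which the effect of Section 1.1 disappears. Katz-Samuels & Jamieson (2020) showed for ordinary bandits that finding a good arm can be cheaper than verifying one. Here the learner must stop with a guarantee, but it can certify a set of arms without certifying any of its members.

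### 1.3. Toward the price of tolerance

We give an algorithm (Theorem 1) and a lower bound (Theorem 2) that match up to logarithms under the assumptions of Section 2. Theorem 3 gives a closed form in the parameters of (1).

Several tools are borrowed. Our hard matrices hide one special row in a shortlist, as in Beretta et al. (2023). We add an invisible order on the shortlist, which produces the factor $1/\delta$. Replacing noisy samples by a few exact queries goes back to Feige et al. (1994); see also Ben-David & Blais (2020). Lee & Valiant (2021) proved closely related lower bounds for counting biased coins. Our estimator of a row is a form of multilevel Monte Carlo (Giles, 2008).

## 2. Main Problem Statement

A preference matrix $\boldsymbol\mu\in[0,1]^{K\times K}$ satisfies $\mu_{i,j}+\mu_{j,i}=1$. A duel $(i,j)$ returns an independent Bernoulli variable of mean $\mu_{i,j}$. Arm $i$ *beats* $j$ if $\mu_{i,j}>1/2$, and its *margin* is then $\mu_{i,j}-1/2$. We consider *tie-free* matrices, in which $\mu_{i,j}\ne1/2$ for $i\neq j$. Margins may be arbitrarily small.

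An arm is *bad* if more than $\varepsilon$ arms beat it. Throughout, $\ell$ and $\varepsilon$ are integers and
$$0\le\ell\le\varepsilon,\qquad K\ge8(\varepsilon+1),\qquad 0<\delta\le1/60.\tag{2}$$
The letters $c$ and $C$ denote positive absolute constants, and $1/0=\infty$.

**Definition 1.** *A* margin profile *is a vector $\boldsymbol\Delta$ with $0\le\Delta_1\le\dots\le\Delta_{K-1}\le1/4$, $\Delta_j=0$ for $j\le\ell$, and $\Delta_{\varepsilon+1}>0$. The feasible set $\mathcal F(\ell,\boldsymbol\Delta)$ consists of the tie-free matrices that have a* champion*: an arm whose opponents can be numbered so that, for every $j>\ell$, it beats opponent $j$ with margin at least $\Delta_j$.*

The champion has at most $\ell$ defeats, so $\ell=0$ is the Condorcet assumption. Apart from the absence of ties, nothing is assumed about the other pairs.

**Definition 2.** *An algorithm is* $(\varepsilon,\delta)$-PAC *on $\mathcal F$ if, on every matrix of $\mathcal F$, it stops almost surely and returns a bad arm with probability at most $\delta$. We write $T^*$ for the infimum, over such algorithms, of the worst-case expected number of duels on $\mathcal F(\ell,\boldsymbol\Delta)$.*

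We now define the quantity that governs $T^*$. For integers $\varepsilon<E\le K-1$ and $1\le D\le E$, put
$$p_{E,D}(j)=\min\Big\{1,\frac{\min\{j-E+D,\,E\}}{D^2}\Big\},\qquad V(E,D)=\max_{E-D<j\le K-1}\frac{j\,p_{E,D}(j)}{\Delta_j^2},$$
and $V(E)=\min_D V(E,D)$. Then let
$$g(h)=\min\Big\{\varepsilon+h,\ \frac{\ell+h}{\delta}\Big\},\qquad \Psi=\max_{1\le h\le K-1-\varepsilon}g(h)\,V(\varepsilon+h).\tag{3}$$

Informally, $V(E,D)$ is the cost of checking that the champion has fewer than $E$ defeats while ignoring its $E-D$ closest opponents. The factor $g(h)$ is the number of arms that may need this check when $E=\varepsilon+h$.

## 3. The LOTTERY Algorithm

Algorithm 1 maintains a shortlist and submits it to increasingly strict audits. If the shortlist is small, the next audit is affordable. If it remains large, most of its members are acceptable and one is drawn by lot.

**Algorithm 1** LOTTERY

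```
Input: K, ε, ℓ, δ
for B = 2, 4, 8, ... do                        (a round, with fresh samples)
  A := {1, ..., K}
  for each power of two h ≤ K−1−ε, in decreasing order, do       (a stage)
    E := ε+h,  W := B/g(h),  x := ℓ+h,  ρ := ⌊16Wh/E⌋
    run Audit(i, E, D, W) for each i in A and each power of two D ≤ E
    if some arm passed with D ≥ 4h then return it
    S := the arms of A that passed at least one audit
    if |S| ≥ 2E then go to the next round
    A := Purge(S, x, ρ)
    if |A| ≥ 20x/δ, or if h = 1 and A is not empty, then
      return a uniformly random member of A
  end for
end for
```

**Theorem 1.** *Assume (2). On every tie-free matrix, LOTTERY returns a bad arm with probability at most $\delta$. It does not know $\boldsymbol\Delta$, and on $\mathcal F(\ell,\boldsymbol\Delta)$ its expected number of duels is at most*
$$C\,\Psi\,\log^5K\,\log^2(K\Psi/\delta).$$

Appendix A.3 contains the proof. We have not optimized the logarithms. In round $B$, the subroutines use
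$$\lambda=\lceil C_0\log(KB/\delta)\rceil,\qquad L=\lceil\log_2(2K)\rceil,\qquad\Lambda=32000L^2,$$
where $C_0$ is a large enough absolute constant.

### 3.1. Probes

In each round, every pair has a fresh tape of independent duel outcomes, which is read on demand. A pair is *settled at depth $\rho$* if, for some integer $1\le\rho'\le\rho$, the mean of its first $\lambda\rho'$ outcomes differs from $1/2$ by at least $1/(2\sqrt{\rho'})$. The sign at the first such $\rho'$ gives the *declared winner*.

A *probe at depth $\rho$* reports this status and costs at most $\lambda\rho$ duels. We write $u_i(\rho)$ for the number of opponents over which $i$ is not the declared winner at depth $\rho$. This number is nonincreasing in $\rho$, and $u_i(0)=K-1$.

No depth in round $B$ will exceed $16B$. The tapes are *clean* if, for every pair and every $1\le\rho\le16B$, the mean of the first $\lambda\rho$ outcomes is at distance less than $1/(2\sqrt\rho)$ from its expectation. By Hoeffding's inequality, this fails with probability at most $16BK^2e^{-\lambda/2}$. On clean tapes every declaration is right, and a margin of at least $1/\sqrt\rho$ is settled at depth $\rho\le 16B$.

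### 3.2. Audits

An audit probes many opponents at small depth and few at large depth. It runs $\lambda$ trials of Algorithm 2 on the same tapes with independent marks, and passes if most trials pass.

Let $s=E-D$ and $k_0=\max\{1,D/2\}$. The *levels* are the powers of two $k\in[k_0,2K)$, and $k_1$ is the smallest level with $k_1\ge E$. Put
$$p_k=\min\Big\{1,\frac{\min\{k,E\}}{D^2}\Big\},\qquad q_k=\min\{1,\Lambda p_k\},\qquad \rho_k=\Big\lfloor\frac{2W}{(s+k)p_k}\Big\rfloor,$$
except that $\rho_k=0$ when $s+k\ge K$.

**Algorithm 2** One trial of Audit$(i,E,D,W)$

1. Give each opponent of $i$ an independent uniform mark in $[0,1]$.
2. For each level $k$ in decreasing order, probe at depth $\rho_k$ every opponent whose mark is at most $q_k$ and which this trial has not yet declared beaten. Let $Y_k$ of these probes declare $i$ the winner, and let $X_k$ be the number of the others.
3. Fail at once if the sum of the depths of all probes is about to exceed $40\Lambda LW$.
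4. Otherwise, pass if and only if
$$\hat U:=\min\{X_{k_1}/q_{k_1},\,5E\}-\sum_{k<k_1}\min\{Y_k/q_k,\,2k\}\ \le\ E-3D/8 .$$

**Lemma 1.** *Fix clean tapes. Each of the following holds with probability at least $1-e^{-\lambda/6}$.*

*(a) If $u_i(\lfloor8WD/E\rfloor)>E-D/4$, the audit fails.*

*(b) If $i$ is a champion and $W\ge V(E,D)$, the audit passes.*

This is proved in Appendix A.1.

### 3.3. Drawing lots

The argument of Section 1.1 needs most duels inside the shortlist to be unresolved. Purge$(S,x,\rho)$ enforces this. Each $i\in S$ draws $n=\lceil\lambda|S|/x\rceil$ members of $S$ uniformly with replacement and probes them at depth $\rho$. It is kept if it is the declared loser in at most $2xn/|S|$ draws. Drawing itself does not count as a loss.

**Lemma 2.** *Fix clean tapes, let $x=\ell+h$, and suppose that $u_i(\rho)\le\varepsilon+h-1$ for all $i\in S$. If $h=1$, then $S$ has no bad arm. For any $h$, with probability at least $1-Ke^{-\lambda/3}$, the purge keeps every arm of $S$ with at most $\ell$ defeats, and keeps at most $10x$ bad arms.*

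This is proved in Appendix A.2.

## 4. Lower Bounds

Call $T$ *achievable* if some algorithm, on every matrix of $\mathcal F(\ell,\boldsymbol\Delta)$, returns a bad arm with probability at most $\delta$ and stops within $T$ duels with probability at least $19/20$. The algorithm may know $\ell$ and $\boldsymbol\Delta$. By Markov's inequality every $T>20T^*$ is achievable, so the bounds below also apply to $T^*$.

### 4.1. General profiles

**Theorem 2.** *Assume (2). For every margin profile, every achievable $T$ satisfies $T\ge c\,\Psi/\log(\varepsilon+2)$. Hence*
$$\frac{c\,\Psi}{\log(\varepsilon+2)}\ \le\ T^*\ \le\ C\,\Psi\log^5K\,\log^2(K\Psi/\delta).$$

The proof occupies Appendices A.4 to A.7.

### 4.2. No assumption on the closest opponents

A bound that ignores the $\varepsilon$ smallest margins, as (1) does, is a bound for profiles with $\Delta_j=0$ for $j\le\varepsilon$. For these profiles the complexity has a closed form:
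$$\Phi=\max_{1\le k\le K-1-\varepsilon}\ \frac{\varepsilon+k}{\Delta_{\varepsilon+k}^2}\ \min\Big\{\varepsilon+1,\ \frac{\ell+\sqrt{\min\{k,\varepsilon+1\}}}{\delta}\Big\}.$$

**Theorem 3.** *Assume (2). Then $\Psi\le4\Phi$ for every margin profile. If $\Delta_j=0$ for all $j\le\varepsilon$, then every achievable $T$ satisfies $T\ge c\,\Phi$.*

Appendix A.8 contains the proof.

## 5. Application to Voting Bandits

### 5.1. A common margin

Let $\Delta_j=0$ for $j\le\varepsilon$ and $\Delta_j=\gamma$ otherwise. The maximum in $\Phi$ is reached at $k=K-1-\varepsilon$, which gives the formula of the abstract. Under (2), and up to logarithms in $K$, $1/\delta$ and $1/\gamma$, we obtain the following rates.

| Assumption | Error probability | $\gamma^2T^*$ |
|---|---|---|
| $\ell=0$ | $\delta=1/60$ | $K\sqrt{\varepsilon+1}$ |
| $\ell=0$ | $\delta\ge(\varepsilon+1)^{-1/2}$ | $K\sqrt{\varepsilon+1}/\delta$ |
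| $\ell=0$ | $\delta\le(\varepsilon+1)^{-1/2}$ | $K(\varepsilon+1)$ |
| $\ell=\varepsilon$ | any | $K(\varepsilon+1)$ |

In the first three rows, (1) gives $K^2$.

When $\ell=0$ and $\varepsilon$ is proportional to $K$, about $K^{3/2}/\gamma^2$ duels suffice at $\delta=1/60$, while $\Omega(K^2/\gamma^2)$ are needed at $\delta=K^{-1/2}$. For this problem, confidence therefore cannot be amplified at a logarithmic cost.

### 5.2. Spare tolerance

The full formula (3) measures the benefit of tolerating more defeats than the champion has close opponents. Let $\ell=0$, $\varepsilon\ge1$ and $\sqrt\varepsilon\le a\le\varepsilon$. Take $\Delta_j=0$ for $j\le\varepsilon-a$ and $\Delta_j=\gamma$ otherwise.

For $h\le\varepsilon$ we have $V(\varepsilon+h)=(K-1)\gamma^{-2}\min\{1,(\varepsilon+h)/(h+a)^2\}$. Larger values of $h$ contribute at most $4K/\gamma^2$ to $\Psi$. The choice $h=a$ is then maximal up to a constant, and
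$$\Psi=\Theta\Big(\frac K{\gamma^2}\cdot\frac\varepsilon a\cdot\min\Big\{\frac\varepsilon a,\frac1\delta\Big\}\Big).$$
In particular, the cost is nearly linear in $K$ when $a\ge\varepsilon/2$.

### 5.3. A profile on which (1) is unattainable

Following footnote 1 of Urvoy et al. (2013), we read an $\varepsilon$-approximation as an arm with at most $\varepsilon$ defeats.

**Corollary 1.** *Under the Condorcet assumption, no algorithm returns such an arm within (1) duels with probability $1-\delta$ for all $K$, $\varepsilon$ and $\delta$, if the constant in (1) is absolute.*

*Proof.* Take $K=8(\varepsilon+1)\ge64$, $\ell=0$ and $\delta=1/K$. Let $\Delta_j=0$ for $j\le\varepsilon$, $\Delta_{\varepsilon+1}=1/K$, and $\Delta_j=1/4$ beyond. Expression (1) decreases in each margin, so it is $\mathcal O(K^3\log K)$ on all of $\mathcal F(0,\boldsymbol\Delta)$. The term $k=1$ gives $\Phi\ge K^4/64$, and Theorem 3 yields a contradiction for large $K$. ∎

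The case $\varepsilon=0$ of (1) is unaffected. Appendix B.1 identifies a term that is missing from its derivation.

## 6. Conclusion

Under (2), we determined up to logarithms the minimax cost of finding an arm with at most $\varepsilon$ defeats in a tie-free matrix, for every margin profile. With a Condorcet winner, a common margin and constant confidence, the factor $K^2$ of (1) falls to $K\sqrt{\varepsilon+1}$ and no further. On other profiles, (1) is smaller than any algorithm can achieve.

The exact logarithmic factors remain open. Our hard matrices may contain cycles, and we do not know the complexity when the arms are linearly ordered.

## References

Ben-David, S. and Blais, E. A tight composition theorem for the randomized query complexity of partial functions. In *FOCS*, 2020.

Bengs, V., Haddenhorst, B., and Hüllermeier, E. Identifying Copeland winners in dueling bandits with indifferences. In *AISTATS*, 2024.

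Beretta, L., Nardini, F. M., Trani, R., and Venturini, R. An optimal algorithm for finding champions in tournament graphs. *IEEE TKDE*, 2023. arXiv:2111.13621.

Degenne, R. and Koolen, W. M. Pure exploration with multiple correct answers. In *NeurIPS*, 2019.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM J. Comput.*, 23(5), 1994.

Giles, M. B. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

Haddenhorst, B., Bengs, V., Brandt, J., and Hüllermeier, E. Testification of Condorcet winners in dueling bandits. In *UAI*, 2021.

Karnin, Z. Verification based solution for structured MAB problems. In *NIPS*, 2016.

Katz-Samuels, J. and Jamieson, K. The true sample complexity of identifying good arms. In *AISTATS*, 2020.

Lee, J. C. H. and Valiant, P. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In *SODA*, 2021.

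Maiti, A., Boczar, R., Jamieson, K., and Ratliff, L. J. Near-optimal pure exploration in matrix games: A generalization of stochastic bandits & dueling bandits. In *AISTATS*, 2024. arXiv:2310.16252.

McGarvey, D. C. A theorem on the construction of voting paradoxes. *Econometrica*, 21(4), 1953.

Saad, E. M., Thuot, V., and Verzelen, N. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.

Urvoy, T., Clerot, F., Féraud, R., and Naamane, S. Generic exploration and K-armed voting bandits (extended version). In *ICML*, 2013.

Yue, Y., Broder, J., Kleinberg, R., and Joachims, T. The K-armed dueling bandits problem. *J. Comput. Syst. Sci.*, 78(5), 2012.

Zoghi, M., Karnin, Z., Whiteson, S., and de Rijke, M. Copeland dueling bandits. In *NIPS*, 2015.

## A. Proofs

### A.1. Proof of Lemma 1

**1 - A clipped binomial.** If $X\sim\mathrm{Bin}(n,q)$ and $a\ge1$ is an integer, then
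$$\mathbb E\,\big|\min\{X/q,a\}-\min\{n,a\}\big|\le\sqrt{a/q},\tag{4}$$
and the left side is zero when $q=1$. Indeed, for $n\le a$ the error is at most $|X/q-n|$. For $n>a$ it is at most $|X'/q-a|$, where $X'\le X$ counts the successes in the first $a$ draws. In both cases the second moment is at most $a/q$.

**2 - The estimated quantity.** We have $s+k_0\ge E/2$ and $p_{k_0}\ge1/(2D)$, so $\rho_{k_0}\le8WD/E$. As $k$ grows, $\rho_k$ does not increase and $q_k$ does not decrease.

Write $u_k=u_i(\rho_k)$, with $u_k=K-1$ above the top level. Consider a trial without the cut-off of step 3. An opponent is probed at level $k$ exactly when its mark is at most $q_k$ and it is counted in $u_{2k}$. Therefore
$$X_k\sim\mathrm{Bin}(u_k,q_k),\qquad Y_k\sim\mathrm{Bin}(u_{2k}-u_k,q_k).$$
Define
$$U=\min\{u_{k_1},5E\}-\sum_{k<k_1}\min\{u_{2k}-u_k,\,2k\}.$$
If $q_k<1$, then $q_k=\Lambda\min\{k,E\}/D^2$. By (4), each of the at most $L$ terms of $\hat U$ thus has mean absolute error at most $D\sqrt{5/\Lambda}=D/(80L)$. Markov's inequality gives
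$$\mathbb P\big[|\hat U-U|\ge D/8\big]\le1/10.\tag{5}$$

**3 - Statement (a).** If $u_{k_1}\ge5E$, then $U\ge E$, because $\sum_{k<k_1}2k<2k_1<4E$. Otherwise telescoping gives $U\ge u_{k_0}\ge u_i(\lfloor 8WD/E\rfloor)$. Under the hypothesis of (a), both cases give $U>E-D/4$. By (5), a trial passes with probability at most $1/10$.

**4 - Statement (b).** If $s+k\le K-1$, the hypothesis gives $W/((s+k)p_k)\ge\Delta_{s+k}^{-2}\ge1$. Hence $\Delta_{s+k}>0$ and $\rho_k\ge\Delta_{s+k}^{-2}$. All opponents numbered $s+k$ or more are then declared beaten at depth $\rho_k$, so
$$u_k\le s+k-1.\tag{6}$$
This inequality is trivial when $s+k\ge K$.

If no difference in $U$ is clipped, then $U\le u_{k_0}\le s+k_0-1\le E-D/2$. Otherwise, let $k$ be the largest level whose difference is clipped. Then $U\le u_{2k}-2k\le s-1\le E-D/2$.

By (6), the expected sum of the depths is
$$\sum_ku_{2k}q_k\rho_k\le\sum_k2(s+k)\cdot\Lambda p_k\cdot\frac{2W}{(s+k)p_k}\le4\Lambda LW.$$
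The cut-off thus occurs with probability at most $1/10$. Together with (5), this shows that a trial passes with probability at least $4/5$.

In both (a) and (b), Hoeffding's inequality bounds the probability of a wrong majority by $e^{-2\lambda(0.3)^2}\le e^{-\lambda/6}$. ∎

### A.2. Proof of Lemma 2

On clean tapes, $u_i(\rho)$ is the number of defeats of $i$ plus the number of its undeclared victories. A bad arm of $S$ therefore has at most $h-2$ undeclared victories. For $h=1$ this is impossible.

Let $\nu=xn/|S|\ge\lambda$. An arm with at most $\ell$ defeats loses at most $\nu$ draws in expectation. By Chernoff's bound, it is removed with probability at most $e^{-\nu/3}$. An arm with at least $4x$ declared defeats inside $S$ loses at least $4\nu$ draws in expectation, and is kept with probability at most $e^{-\nu/2}$. Assume that none of these events occurs.

Let $F$ be the set of bad arms that are kept. Charge each pair in $F$ to its loser if it is settled at depth $\rho$, and to its true winner otherwise. That winner exists because the matrix is tie-free. Each arm receives at most $(4x-1)+(h-2)$ charges. Hence $\binom{|F|}2\le|F|(5x-3)$, and $|F|\le10x$. ∎

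### A.3. Proof of Theorem 1

**1 - Correctness.** Call a round *successful* if its tapes are clean and no audit or purge violates the conclusions of Lemmas 1 and 2. For $C_0$ large enough, round $B$ is unsuccessful with probability at most
$$16BK^2e^{-\lambda/2}+KL^2e^{-\lambda/6}+KLe^{-\lambda/3}\le\delta/(2B).$$
These probabilities sum to at most $\delta/2$.

Consider a successful round. An arm that passes with $D\ge4h$ has at most $E-h=\varepsilon$ defeats. If there is no such arm, every member of $S$ passed with some $D\le2h$, so it satisfies $u_i(\rho)\le E-1$. Lemma 2 then applies, and a lottery returns a bad arm with probability at most $\delta/2$. At most one lottery is ever held, so the total error probability is at most $\delta$.

**2 - Cost of a round.** Every stage starts with $|A|\le40g(h)$. For the first stage, this follows from $g(h)\ge h>(K-1-\varepsilon)/2\ge K/4$. A stage that leads to another one leaves
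$$|A|<\min\{2E,20x/\delta\}\le20g(h)\le40g(h/2).$$

An audit costs at most $40\Lambda LW\lambda^2$ duels. The audits of a stage thus cost $\mathcal O(L^4\lambda^2B)$. Since $|S|<2E$ and $h\le\min\{x,E\}$, the purge costs at most
$$|S|\Big(\frac{\lambda|S|}x+1\Big)\lambda\,\frac{16Wh}E\le(32\lambda+16)\lambda|S|W=\mathcal O(\lambda^2B).$$
A round has at most $L$ stages, so it costs $\mathcal O(L^5\lambda^2B)$ duels, whether or not it is successful.

**3 - Termination.** Consider a successful round with $B\ge4\Psi$. Rounding $D$ down to a power of two multiplies $V(E,D)$ by at most $4$. Since $W\ge4V(E)$, the champion passes an audit at each stage. It also survives each purge.

Members of $S$ have at most $E-1$ defeats, so $\binom{|S|}2\le|S|(E-1)$ and $|S|<2E$. The round therefore returns an arm, at the latest when $h=1$.

Let $B^*$ be the first power of two with $B^*\ge4\Psi$. Round $2^tB^*$ is reached with probability at most $8^{-t}$. Summing the costs of the rounds gives the stated bound. ∎

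### A.4. Counting fair coins

We use Pinsker's inequality and the following bound on the Bernoulli divergence:
$$\mathrm{kl}(\tfrac12,\tfrac12+x)=-\tfrac12\ln(1-4x^2)\le3x^2\qquad(0\le x\le1/4).\tag{7}$$

**Lemma 3.** *Let $0<\gamma\le1/4$, $1\le d\le N-z$ and $d^2\le64\min\{z,N-z\}$. Among $N$ coins, a uniformly random subset is fair and the others have mean $1/2+\gamma$. The subset has size $z$ under one hypothesis and $z+d$ under the other. There is an absolute $c_0>0$ such that, for any adaptive test with at most $c_0N/\gamma^2$ flips, the two acceptance probabilities differ by at most $1/10$.*

*Proof.* Put $\alpha=10^{-8}$, $\beta=10^{-5}$, $c_0=\alpha^3$ and $a=N-z$.

**1 - From flips to inspections.** Let $t_0=\lfloor\alpha^2/\gamma^2\rfloor$. By (7), the laws of $t_0$ flips of a fair and of a biased coin are at total variation distance $\theta\le2\alpha$. They can therefore be written as $(1-\theta)\nu+\theta\nu_{\rm fair}$ and $(1-\theta)\nu+\theta\nu_{\rm biased}$.

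We simulate the test exactly by *inspecting* the types of some coins. Each coin is inspected at the start with probability $\theta$, and its first $t_0$ flips are then drawn from $\nu_{\rm fair}$ or $\nu_{\rm biased}$. Otherwise these flips are drawn from $\nu$. A coin of unknown type is also inspected when its flip number $t_0+1$ is requested. This happens for at most $c_0N/(\gamma^2(t_0+1))\le\alpha N$ coins. The expected number of inspections is at most $3\alpha N$ under either hypothesis.

**2 - Few inspections are not enough.** By symmetry, the inspected types form a sample without replacement. Let the simulation give up before an inspection if it has already made $\lfloor\beta N\rfloor$ inspections, or seen at least $a/2$ biased coins, or seen at least $z/2$ fair coins.

There are at most $a$ biased coins and at most $z+d\le9z$ fair coins. Under either hypothesis, Markov's inequality bounds the probability of giving up by $3\alpha/\beta+2\beta+18\beta$.

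Suppose that $x<a/2$ biased and $y<z/2$ fair coins have been seen. The next coin is biased with probability $(a-d-x)/(N-x-y)$ under the second hypothesis, and $(a-x)/(N-x-y)$ under the first. Using $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, the divergence of this step is at most
$$\frac{d^2}{(a-x)(z-y)}\le\frac{4d^2}{az}\le\frac{512}N.$$
The total divergence is at most $512\beta$. The acceptance probabilities thus differ by at most $16\sqrt\beta+2(3\alpha/\beta+20\beta)<1/10$. ∎

### A.5. The hard matrices

Write $\sigma_s^2=\frac1s\sum_{i\le s}\Delta_i^2$. This quantity is nondecreasing in $s$.

**Proposition 1.** *Take integers $0\le v\le\ell$, $M\ge2$, $b\ge1$, $z,d\ge0$ and $N\ge z+d$. Put*
$$w=2v+1,\qquad n=Mw,\qquad m=n-v-1,\qquad h'=m+b(z+d)-\varepsilon.$$
*Assume that:*

*(a) $h'\ge1$ and $\max\{h',w\}\ge10\delta n$;*

*(b) $n+bN\le K$, and either $N=0$ or $K-n\ge2\varepsilon+3$;*

*(c) $d^2\le64\min\{z,N-z\}$.*

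*Then every achievable $T$ satisfies*
$$T\ge c\,n\,\min\big\{\sigma_{m+bz}^{-2},\ N\Delta_{m+bN}^{-2}\big\},$$
*where the second term is dropped if $d=0$.*

*Proof.* Put $s=m+bz$ and $\gamma=\Delta_{m+bN}$. We have $\gamma>0$ because $m+bN>\varepsilon$. Call the margin $\Delta_{K-1}$ *large*, and let $0<\eta\le\gamma$.

**1 - Construction.** A shortlist of $n$ arms is split into $M$ groups of size $w$. Each group carries a fixed regular tournament with large margins, so each member loses to $v$ arms of its own group.

The other arms are *outsiders*. They play a fixed tournament with large margins, in which each loses at least $\lfloor(K-n-1)/2\rfloor$ times. We fix $N$ disjoint *blocks* of $b$ outsiders. Every shortlisted arm beats the outsiders that lie in no block with a large margin.

Choose a champion $i^*$ uniformly in the shortlist, and call the other members *decoys*. Independently, choose a uniform order of the groups. The remaining entries are as follows.

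- Each decoy independently chooses $z+d$ uniform blocks and loses to their arms with margin $\eta$. It beats the other blocks with margin $\gamma$.
- Of two decoys in different groups, the one in the higher group wins with margin $\eta$.
- The champion chooses $z$ uniform blocks. Their arms, and the $n-w$ members of the other groups, are its $s-v$ *close opponents*. It beats them with the margins $\max\{\Delta_i,\eta\}$, $v<i\le s$, assigned in a uniformly random way. It beats the other blocks with margin $\gamma$.

Number the champion's $v$ defeats first, then its close opponents, then the remaining arms of the blocks. This shows that the matrix belongs to $\mathcal F(\ell,\boldsymbol\Delta)$.

All outsiders are bad. If $N=0$, they lose to all $n>m>\varepsilon$ shortlisted arms. Otherwise, by (b), they lose to at least $\varepsilon+1$ outsiders.

A decoy with $r$ groups below its own has at least
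$$v+b(z+d)+(n-w-rw)=\varepsilon+h'-rw$$
defeats. Call it *low* if $rw<h'$. Low decoys are bad. Over the random order, a given decoy is low with probability $\min\{1,\lceil h'/w\rceil/M\}$, which is at least $10\delta$ by (a).

**2 - The algorithm must find the champion.** Take an algorithm that achieves $T$, and cut it off after $T$ duels. It returns an arm with probability at least $19/20$. It returns an outsider or a low decoy with probability at most $\delta$.

These probabilities are continuous in $\eta$, because the number of duels is bounded. Both inequalities therefore hold at $\eta=0$, which we assume from now on.

The matrix is now independent of the order of the groups. Given that the output is not $i^*$, it is thus an outsider or a low decoy with probability at least $10\delta$. An arm other than $i^*$ is consequently returned with probability at most $1/10$, and $i^*$ is returned with probability at least $0.85$.

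**3 - Reduction to one row.** Let $P_i$ be the law of the experiment given $i^*=i$. Let $Q$ be its law when all $n$ members are decoys. Put $t=40T/n$. Let $G_i$ be the event that $i$ is returned or takes part in more than $t$ duels.

Each duel involves two arms, so at most $n/20$ arms take part in more than $t$ duels. The average of $Q(G_i)$ over the shortlist is therefore at most $1/20+1/n\le0.55$. The average of $P_i(G_i)$ is at least $0.85$. Fix an arm $i$ with
$$P_i(G_i)-Q(G_i)\ge0.3.\tag{8}$$
The event $G_i$ is decided by a test that observes at most $t$ duels of $i$: it accepts as soon as one more is requested.

Let $P_i'$ be obtained from $P_i$ by setting the margins against the close opponents to zero. Condition on all choices of blocks. Under $P_i'$, the observations are independent of the random assignment of the close margins. By (7), convexity and the chain rule, the laws of the test's observations satisfy
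$$\mathrm{KL}(P_i'\,\|\,P_i)\le\frac{3t}{s-v}\sum_{v<j\le s}\Delta_j^2\le6t\sigma_s^2,$$
where we used $s-v\ge w>v$. If $t\sigma_s^2\le1/300$, then $|P_i(G_i)-P_i'(G_i)|\le1/10$.

The laws $P_i'$ and $Q$ differ only in the number of blocks against which $i$ has fair duels, namely $z$ or $z+d$. They coincide if $d=0$. Otherwise, view each block as a coin and simulate all the other duels. Lemma 3 gives $|P_i'(G_i)-Q(G_i)|\le1/10$ if $t\le c_0N/\gamma^2$.

By (8), one of these conditions on $t$ fails, and it is the first one if $d=0$. Since $T=nt/40$, the proposition follows. ∎

### A.6. Choice of the parameters

**Lemma 4.** *Let $T$ be achievable.*

*(i) If $\varepsilon<j\le K-1$ and $j\ge3\varepsilon/2$, then $T\ge c\,j/\Delta_j^2$.*

*Now let $1\le h\le\varepsilon$, $E=\varepsilon+h$, $D\ge 0$ and $s=E-D\ge\max\{2,E/2\}$.*

*(ii) If $D=0$, then $T\ge c\,g(h)/\sigma_s^2$.*

*(iii) Let $D\ge1$ and $j=s+k\le K-1$. If $D^2\le\min\{k,E\}$ or $k\ge4D$, then*
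$$T\ge c\,g(h)\min\big\{\sigma_s^{-2},\ j\,p_{E,D}(j)/\Delta_j^2\big\}.$$

*Proof.* For (i), apply Proposition 1 with $v=0$, $n=j+1$, $b=1$ and $N=z=d=0$. Then $h'=j-\varepsilon\ge j/3\ge n/6\ge10\delta n$, and $\sigma_j\le\Delta_j$.

**1 - The shortlist for (ii) and (iii).** Put
$$n_0=\lfloor s/2\rfloor+1,\qquad v=\min\{\ell,\lfloor(n_0-2)/4\rfloor\},\qquad w=2v+1,$$
$$X=\min\{n_0,\ \max\{h,w\}/(10\delta)\},\qquad M=\lfloor X/w\rfloor.$$
We have $X\ge2w$, so $M\ge2$ and $X/2\le n\le X$. Condition (a) holds whenever $h'\ge h$.

If $v=\ell$, then $\max\{h,w\}\ge(\ell+h)/2$. If $v<\ell$, then $n_0\le2w+3\le5w$, so $n\ge2w\ge s/5$. In both cases $n\ge g(h)/40$.

Moreover $n\le\varepsilon+1$, so $K-n\ge2\varepsilon+3$. Finally $m\le s/2$, so $y:=s-m$ satisfies $y\ge s/2\ge E/4$.

For (ii), take $b=1$, $N=z=y$ and $d=0$. Then $h'=h$ and $n+N=s+v+1\le K$, so Proposition 1 applies.

**2 - The blocks for (iii).** We may assume that $j\le K-1-\ell$. Otherwise, replace $j$ by $K-1-\ell$. By (2), the new $k$ is at least $5\varepsilon\ge\max\{E,4D\}$. Thus $p_{E,D}(j)$ is unchanged, and $j/\Delta_j^2$ loses at most a factor $2$. Put $\kappa=\min\{k,E\}$.

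If $D^2\le\kappa$, take $b=1$, $z=y$, $d=D$ and $N=y+k$. Then $d\le k$, $d^2\le4\min\{z,N-z\}$ and $N\ge j/2$.

If $D^2>\kappa$, then $k\ge4D$. Since $E\ge2D$, we also have $\kappa\ge2D$. Take
$$b=\lfloor D^2/\kappa\rfloor,\qquad z=\lfloor y/b\rfloor,\qquad z+d=\lceil(y+D)/b\rceil,\qquad N=\lfloor(y+k)/b\rfloor.$$
Then $D^2/(2\kappa)\le b\le D/2\le y$, which gives
$$z\ge\frac E{8b},\qquad N-z\ge\frac k{2b},\qquad1\le d\le\frac Db+2\le\frac{2D}b\le N-z.$$
Hence $d^2\le4D^2/b^2\le8\kappa/b\le64\min\{z,N-z\}$. Also $N\ge j/(4b)\ge j\,p_{E,D}(j)/4$.

In both cases $h'\ge h$, $m+bz\le s$, $m+bN\le j$ and $n+bN\le j+v+1\le K$. Proposition 1 gives (iii). ∎

### A.7. Proof of Theorem 2

Fix $h$, and write $E=\varepsilon+h$ and $V=V(E)$. We show that $T\ge c\,g(h)V/\log(\varepsilon+2)$.

**1 - The case $h\ge\varepsilon$.** Take $D=\lceil h/2\rceil\ge E/4$. Since $g(h)\le E$ and $p_{E,D}\le E/D^2$,
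$$g(h)V\le16\max_{j>E-D}j/\Delta_j^2.$$
Every $j>E-D$ satisfies $j>\varepsilon+h/2\ge3\varepsilon/2$, so Lemma 4(i) applies.

**2 - The case $h<\varepsilon$.** Here $3\le E<2\varepsilon$. Let $D$ be the largest integer in $[1,E]$ such that
$$\Delta_{E-D+1}^2>\frac{16E}{DV},\tag{9}$$
and let $D=0$ if there is none. Put $s=E-D$.

By maximality, $\Delta_i^2\le16E/((E-i+1)V)$ for every $i\le s$. These upper bounds increase with $i$, so their mean over $i\le s$ is at most their mean over $i\le E$. Whenever $s\ge1$, we thus have
$$\sigma_s^2\le16(1+\ln E)/V.\tag{10}$$
If $D=0$, Lemma 4(ii) and (10) give the claim.

Suppose that $D\ge1$. Since $V(E,D)\ge V$, some $j=s+k$ with $k\ge1$ satisfies $j\,p_{E,D}(j)/\Delta_j^2\ge V$. If $k\le4D$, then $j\le4E$ and $p_{E,D}(j)\le4/D$. This would give $\Delta_{s+1}^2\le\Delta_j^2\le16E/(DV)$, contradicting (9). Hence $k>4D$.

If $D>E/2$, then $j>2E$ and $p_{E,D}(j)\le4/E$. It follows that $g(h)V\le4j/\Delta_j^2$, and Lemma 4(i) gives the claim. If $D\le E/2$, then $s\ge\max\{2,E/2\}$, and the claim follows from Lemma 4(iii) and (10).

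The upper bound on $T^*$ is Theorem 1. ∎

### A.8. Proof of Theorem 3

For $1\le k\le K-1-\varepsilon$, write $\kappa=\min\{k,\varepsilon+1\}$ and $G_k=\min\{\varepsilon+1,(\ell+\sqrt\kappa)/\delta\}\ge1$.

**1 - Comparison of $\Psi$ and $\Phi$.** We bound $V(\varepsilon+h)$ by $V(\varepsilon+h,h)$. It then suffices to show that $g(h)\,p\le4G_k$, where $p=\min\{1,\min\{k,\varepsilon+h\}/h^2\}$.

If $h>\varepsilon$, then $g(h)p\le(\varepsilon+h)^2/h^2\le4$. If $h\le\varepsilon$, then $g(h)p\le2\varepsilon$, and also
$$g(h)\,p\le\frac{\ell+h\min\{1,2\kappa/h^2\}}\delta\le\frac{\ell+\sqrt{2\kappa}}\delta.$$

**2 - Lower bound.** Let $j=\varepsilon+k$. If $\varepsilon\le1$, then $G_k\le2$ and Lemma 4(i) applies.

If $\varepsilon\ge2$, apply Lemma 4(iii) with $h=D=\lfloor\sqrt\kappa\rfloor\le\varepsilon$. Then $s=\varepsilon$, $\sigma_s=0$, $D^2\le\min\{k,E\}$, $p_{E,D}(j)=1$ and $g(h)\ge G_k/2$.

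In both cases $T\ge c\,G_k\,j/\Delta_j^2$. Maximizing over $k$ completes the proof. ∎

## B. Additional content

### B.1. A note about the summation behind (1)

Appendix A.4 of Urvoy et al. (2013) adds up phases of cost $\binom{j+1}2(s_j-s_{j+1})$, where $s_j$ is the number of duels needed to resolve a margin $\Delta_j$. With $s_K=0$, summation by parts gives
$$\sum_{j=\varepsilon+1}^{K-1}\binom{j+1}2(s_j-s_{j+1})=\sum_{j=\varepsilon+1}^{K-1}j\,s_j+\binom{\varepsilon+1}2s_{\varepsilon+1}.$$
The last term vanishes for $\varepsilon=0$ and is absent from (1). When $\delta\le1/(\varepsilon+1)$, the term $k=1$ of $\Phi$ equals $(\varepsilon+1)^2/\Delta_{\varepsilon+1}^2$. Under (2), a cost of this order is therefore unavoidable for every algorithm.

### B.2. Matrices generated by a crowd

Every margin in Appendix A.5 is at most $\Delta_{K-1}$. If $\Delta_{K-1}\le1/K^2$, each of these matrices is generated by voters with linear preferences, by an argument of McGarvey (1953).

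Indeed, a uniform ranking conditioned on placing $i$ immediately above $j$ gives $\mu_{i,j}=1$ and leaves every other pair at $1/2$. Give this law the weight $2\mu_{i,j}-1$ whenever $i$ beats $j$. These weights sum to at most $1$, and the uniform ranking takes the remainder. For such profiles, Theorems 2 and 3 remain valid when each duel is answered by a random voter with transitive preferences.
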